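# LAGRANGEAN DECOMPOSITION WITH SURROGATE CONSTRAINTS: THE NUMBER OF COPIES IN CAPACITATED PLANT LOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *A subproblem in a Lagrangean decomposition can be strengthened by surrogates of the constraints it has lost. We ask how good the bound becomes for capacitated plant location, with n plants, metric shipping costs and divisible demands, when m further copies of the two usual subproblems are created, each with k optimally chosen surrogates. In the Euclidean plane, the worst-case ratio of the optimal value to the bound is Θ(1 + n/(mk)). Thus O(n) copies with one surrogate each give a constant ratio. In general metrics, copies cannot replace surrogates: with unlimited copies and 1 ≤ k ≤ n, the worst-case ratio is Θ(log(2n/k)).*

Keywords: Lagrangean decomposition; surrogate constraints; duality gap; capacitated plant location; flow cover inequalities; random partitions.

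**Résumé.** — *Nous étudions la décomposition lagrangienne du problème de localisation avec capacités, à n usines, coûts métriques et demandes divisibles, renforcée par m copies contenant chacune k contraintes agrégées choisies au mieux. Dans le plan euclidien, le pire rapport entre l'optimum et la borne est Θ(1 + n/(mk)). Pour une métrique quelconque, un nombre illimité de copies et 1 ≤ k ≤ n, il est Θ(log(2n/k)).*

Mots clés : décomposition lagrangienne; contraintes agrégées; saut de dualité; localisation avec capacités.

## 1. INTRODUCTION

Given a Lagrangean decomposition of a mixed-integer program, one may return to each subproblem a surrogate, that is, a linear combination, of the constraints it does not contain. [Guignard and Kim (1987)] propose this device and illustrate it on the capacitated plant location problem, where one surrogate says that total capacity must cover total demand. They close by calling for a study of the dual as the number of copies grows.

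These two suggestions lead to a quantitative question. Suppose that we may create $m$ additional copies and place any $k$ surrogates in each. How close to the optimum is the best bound we can obtain, and are copies and surrogates interchangeable?

We answer this for metric shipping costs and divisible demands, up to absolute constants. For $n$ plants in the Euclidean plane, or on a planar road network, only the product $mk$ matters, and the worst-case ratio of optimum to bound is of order $1+n/(mk)$. For general metrics, the worst-case ratio with unlimited copies is of order $\log(2n/k)$ for $1\le k\le n$. A constant ratio then requires individual subproblems with a linear number of surrogates. These results concern the strength of the bound; we do not give an efficient method for finding the best surrogates.

The Lagrangean bounds for this problem were compared by [Cornuéjols, Sridharan and Thizy (1991)] and [Chen and Guignard (1998)]. Multiple surrogates go back to [Glover (1965)], and [Bodur *et al.* (2018)] study the resulting closures for packing and covering programs.

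The closest results come from the study of integrality gaps. [Carnes and Shmoys (2015)] obtain a ratio of 2 from flow cover inequalities when there is a single customer. With many customers, [Kolliopoulos and Moysoglou (2014)] show that the flow cover and effective capacity inequalities of [Aardal, Pochet and Wolsey (1995)] leave an unbounded gap, even on a line. [An, Singh and Svensson (2017)] obtain a constant gap in all metrics from a different relaxation, based on multicommodity flows. Our results determine what aggregation itself can do. Inequalities of the Carnes–Shmoys kind, written for aggregated demands, give a constant gap in the plane. In general metrics no family of inequalities derived from boundedly many surrogates can do so. Our example for this adapts the expander that [Li (2015)] used against a particular relaxation of the capacitated median problem.

The first part of the paper defines the strengthened decomposition and proves the upper bounds. The second part constructs the problems that attain them.

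## 2. LAGRANGEAN DECOMPOSITION WITH SURROGATE CONSTRAINTS

We write $V(\cdot)$ for the optimal value of a problem, $a(A)=\sum_{i\in A}a_i$ for a vector $a$, and $1_A$ for the indicator of a set $A$. Distances are denoted by $\delta$. They are symmetric and satisfy the triangle inequality, and may be zero between distinct points. $B(v,\rho)$ is the closed ball of radius $\rho$ about $v$.

Let $P$ be a set of $n$ plants, with capacities $s_i>0$ and fixed costs $f_i\ge0$. Customer $j$ has demand $d_j>0$, and $c_{ij}=d_j\,\delta(i,j)$. We assume that the following problem is feasible:

$$(\mathrm{CPLP})\qquad \operatorname{Min}\ cx+fy$$

$$\textstyle\sum_i x_{ij}=1\quad\forall j,\tag{2.1}$$

$$0\le x_{ij}\le y_i\quad\forall i,j,\tag{2.2}$$

$$\textstyle\sum_j d_jx_{ij}\le s_iy_i\quad\forall i,\tag{2.3}$$

$$y_i\in\{0,1\}\quad\forall i,\tag{2.4}$$

$$\textstyle\sum_i s_iy_i\ge\sum_j d_j.\tag{2.5}$$

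The decomposition of Guignard and Kim has a knapsack subproblem, defined by (2.2)–(2.5), and a simple plant location subproblem, defined by (2.1), (2.2) and (2.4). A *$k$-copy* is a set of one of the following two kinds.

- A *knapsack copy* keeps (2.2)–(2.5) and at most $k$ equations $\sum_j\lambda_j(\sum_i x_{ij}-1)=0$, with arbitrary real $\lambda$.
- A *location copy* keeps (2.1), (2.2), (2.4), (2.5) and at most $k$ inequalities $\sum_i\mu_i(\sum_jd_jx_{ij}-s_iy_i)\le0$, with $\mu\ge0$.

Add $m$ such copies to the two original subproblems and dualize the conditions that all copies of $(x,y)$ agree. By theorem 5 of [Guignard and Kim (1987)], the value of the Lagrangean dual is the minimum of $cx+fy$ over the intersection of the convex hulls of the $m+2$ sets. Let $V(D_{m,k})$ be the supremum of this value over all choices of the copies, and let $V(D_{\infty,k})=\sup_mV(D_{m,k})$. Throughout, $m,k\ge1$.

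The geometry enters through one parameter. A number $\sigma\ge1$ is a *separation constant* of $(P,\delta)$ if, for every $\Delta>0$, there is a random partition of $P$ into sets of diameter at most $\Delta$ that separates any $u,v$ with probability at most $\sigma\delta(u,v)/\Delta$. The following values may be used.

- In the Euclidean plane, $\sigma=2$: take a randomly shifted square grid of side $\Delta/\sqrt2$.
- On a tree, $\sigma=2$: choose a root and cut at depths spaced $\Delta/2$ apart, with a random offset.
- For shortest-path distances in a planar graph, $\sigma=O(1)$ [Klein, Plotkin and Rao (1993)].
- In any metric, $\sigma=O(\log 2n)$ [Bartal (1996)].

It is convenient to move each customer $j$ to a nearest plant $i(j)$. For $u,v\in P$, put

$$b_u=\sum_{j:\,i(j)=u}d_j,\qquad g_{uv}=\sum_{j:\,i(j)=u}d_jx_{vj},\qquad \delta\cdot g=\sum_{u,v}\delta(u,v)g_{uv}.$$

For $O\subseteq P$, let $T(O)$ be the least cost of supplying the demands $b$ from the plants of $O$ within their capacities, with $T(O)=\infty$ if this is impossible. Let $Z=\min_O\{f(O)+T(O)\}$. A *potential* is a function $\varphi\ge0$ on $P$ such that $|\varphi(u)-\varphi(v)|\le\delta(u,v)$. We write

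$$G_O(\varphi)=\sum_{u\in P}b_u\varphi(u)-\sum_{i\in O}s_i\varphi(i).$$

**LEMMA 1:** (i) *If $x\ge0$ satisfies (2.1), then $V(\mathrm{CPLP})\le Z+cx$ and $\delta\cdot g\le2cx$.*

(ii) *$T(O)\le\sup G_O(\varphi)$, the supremum being over all potentials.*

*Proof.* — (i) Supplying each customer $j$ by way of $i(j)$ costs at most $Z+\sum_jd_j\delta(j,i(j))\le Z+cx$. Moreover $\delta(i(j),v)\le2\delta(j,v)$ for every plant $v$.

(ii) If $s(O)<b(P)$, constant potentials make the supremum infinite. Otherwise, let $\alpha$ and $\beta\ge0$ be optimal dual prices of the transportation problem, so that $\alpha_u\le\beta_i+\delta(u,i)$ for $i\in O$. Then $\varphi(u)=\min_{i\in O}\{\beta_i+\delta(u,i)\}$ is a potential, with $\varphi\ge\alpha$ on $P$ and $\varphi\le\beta$ on $O$. ■

The upper bounds use only knapsack copies, and only surrogates that add up the demands of a region. The *regional surrogate* of $A\subseteq P$ is

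$$\sum_{u\in A}\sum_{v\in P}g_{uv}=b(A).\tag{2.6}$$

Let $\operatorname{out}(A)=\sum_{u\in A,\,v\notin A}g_{uv}$ be the demand of $A$ that is served from outside $A$. The next lemma is a variant of the inequality of [Carnes and Shmoys (2015)].

**LEMMA 2:** *Let $L$ and $U$ be disjoint subsets of $A$, and suppose that $r=b(A)-s(A\setminus(L\cup U))$ is positive. Then*

$$\operatorname{out}(A)+\sum_{i\in L}s_iy_i+r\,y(U)\ge r\tag{2.7}$$

*holds on the convex hull of any knapsack copy containing the regional surrogate of $A$.*

*Proof.* — Consider a solution of the copy. If a plant of $U$ is open, (2.7) is clear. Otherwise (2.6) and (2.3) give $b(A)\le\operatorname{out}(A)+s(A\setminus(L\cup U))+\sum_{i\in L}s_iy_i$. ■

We now round a point satisfying all the inequalities (2.7). As in [An, Singh and Svensson (2017)], plants with large $y_i$ are simply opened. Each other plant will be represented by an open plant, at a distance that depends on how many plants of comparable or greater capacity are nearby. The construction combines the clustering of [Shmoys, Tardos and Aardal (1997)] with capacity classes like those of [Chakrabarty, Grant and Könemann (2010)].

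Fix $y\ge0$ and let $S=\{i:y_i<1/80\}$. The *class* of plant $i$ is $\kappa(i)=\lfloor\log_2s_i\rfloor$. For $i\in S$, let $\rho_i$ be the least radius for which the set

$$R_i=\{i'\in S\cap B(i,\rho_i):\ \kappa(i')\ge\kappa(i)\}$$

has $y(R_i)\ge1/2$. Put $\rho_i=\infty$ if there is no such radius, and let $S^*=\{i\in S:\rho_i<\infty\}$.

**LEMMA 3:** *There exist $O'\subseteq S$ and a map $\tau:S^*\to O'$ such that*

$$f(O')\le82\sum_{i\in S}f_iy_i,\qquad \delta(i,\tau(i))\le24\rho_i\quad(i\in S^*),\qquad \sum_{i:\,\tau(i)=o}4s_iy_i\le s_o\quad(o\in O').$$

*Proof.* — *Centres.* Scan $S^*$ by nonincreasing class, and within a class by nondecreasing $\rho_i$. Attach $i$ to an earlier centre $p$ with $\rho_p\le4\rho_i$ and $\delta(i,p)\le12\rho_i$, if there is one. Otherwise make $i$ a centre, attached to itself. Distinct centres $p,q$ satisfy

$$\rho_p\le\rho_q\ \text{ and }\ \delta(p,q)\le3\rho_q\quad\Longrightarrow\quad\rho_p<\rho_q/4\ \text{ and }\ \kappa(p)<\kappa(q).\tag{2.8}$$

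Indeed, $q$ was scanned first, since otherwise it could have been attached to $p$. As $p$ could not be attached to $q$, we have $\rho_q>4\rho_p$. The scanning order then forces $\kappa(q)>\kappa(p)$.

*A forest on the centres.* Take the centres by nondecreasing radius. Let $\hat R_p$ be the union of the sets $R_{p'}$ over $p$ and its descendants $p'$. When $q$ is reached, make it the parent of every current root $p$ for which $\hat R_p$ meets $R_q$.

We show by induction that $\hat R_q\subseteq B(q,2\rho_q)$. A child $p$ of $q$ has $\delta(p,q)\le2\rho_p+\rho_q\le3\rho_q$, so (2.8) applies. Hence $\hat R_p$ lies within distance $\rho_q+4\rho_p\le2\rho_q$ of $q$. This also shows that classes strictly increase from child to parent.

For $i\in S$, the centres $q$ with $i\in R_q$ are totally ordered by ancestry. Let $\Gamma_i$ be the path from the lowest of them to the highest, empty if there are none. Every $q\in\Gamma_i$ satisfies $i\in\hat R_q$ and $\kappa(q)\le\kappa(i)$.

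The weights $2y_i$ on the paths $\Gamma_i$ cover every centre fractionally. The incidence matrix of nodes and ascending paths in a rooted forest is a network matrix, hence totally unimodular. So there is an integral cover of cost at most $2\sum_{i\in S}f_iy_i$. Put its plants in $O'$, and for each centre $p$ choose one of them, $o(p)$, with $p\in\Gamma_{o(p)}$. Then $\delta(p,o(p))\le2\rho_p$. Moreover, the centres sharing a plant $o$ have distinct classes, all at most $\kappa(o)$.

*Batches.* For each centre $p$ and each class $\kappa\le\kappa(p)$, list the plants of class $\kappa$ attached to $p$ by nondecreasing radius. Cut the list into consecutive batches, closing a batch as soon as its $y$-weight reaches $1/80$. Every batch has weight less than $1/40$. Add to $O'$ a cheapest plant of each closed batch. This costs at most $80\sum_{i\in S}f_iy_i$ in all.

Map the first batch of the list to $o(p)$, and each later batch to the plant chosen in the preceding one. In the first case $\delta(i,\tau(i))\le12\rho_i+2\rho_p\le20\rho_i$. In the second, $\delta(i,\tau(i))\le12\rho_i+12\rho_{\tau(i)}\le24\rho_i$.

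A batch of class $\kappa$ has $\sum4s_iy_i\le2^\kappa/5$. A plant $o$ receives at most one batch that is not first in its list, and that batch has class $\kappa(o)$. It also receives the first batches of the centres $p$ with $o(p)=o$. Its total is therefore at most

$$\frac15\Big(2^{\kappa(o)}+\sum_{\kappa'\le\kappa(o)}\ \sum_{\kappa\le\kappa'}2^\kappa\Big)=2^{\kappa(o)}\le s_o.\quad■$$

The next theorem shows that these plants suffice. Its proof cuts a potential into small pieces, in the manner of the partitions of unity of [Lee and Naor (2005)], and applies (2.7) to each piece.

**THEOREM 4:** *Let $\sigma$ be a separation constant of $(P,\delta)$, and let $g\ge0$ and $y\ge0$ satisfy all the inequalities (2.7). There is a set $O\subseteq P$ such that $f(O)\le82fy$ and, for every potential $\varphi$,*

$$G_O(\varphi)\le138\,\sigma\,\delta\cdot g.$$

*In particular, $Z\le82fy+138\,\sigma\,\delta\cdot g$.*

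*Proof.* — Take $O=(P\setminus S)\cup O'$, with $O'$ from lemma 3. Then $f(O)\le82fy$.

Fix a potential $\varphi$ and let $L^*=\{i\in S:\rho_i\le\varphi(i)/48\}$. For $i\in L^*$ we have $\varphi(\tau(i))\ge\varphi(i)/2$, so

$$\sum_{o\in O'}s_o\varphi(o)\ge2\sum_{i\in L^*}s_iy_i\varphi(i).$$

Consequently $G_O(\varphi)\le\sum_u\omega_u\varphi(u)$, where

$$\omega_u=b_u-s_u1_{P\setminus S}(u)-2s_uy_u1_{L^*}(u).$$

Call a nonempty set $A$ *narrow* if its diameter is at most $\min_A\varphi/48$. We claim that

$$\omega(A)\le2\operatorname{out}(A)\quad\text{for every narrow }A.\tag{2.9}$$

Put $L=A\cap L^*$, $U=(A\cap S)\setminus L^*$ and $r=b(A)-s(A\setminus S)$. If $y(U)\ge1/2$, a plant $i$ of lowest class in $U$ would have $\rho_i\le\operatorname{diam}A\le\varphi(i)/48$, contrary to $i\notin L^*$. Thus $y(U)<1/2$. If $r>0$, (2.7) gives $r\le2\operatorname{out}(A)+2\sum_{i\in L}s_iy_i$, and this is trivial if $r\le0$. This proves (2.9).

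For each $t>0$, intersect the band $\{u:t<\varphi(u)\le2t\}$ with the parts of a random partition given by the definition of $\sigma$, for $\Delta=t/48$. Since $P$ is finite, the law of the partition may be taken piecewise constant in $t$. All the nonempty pieces are narrow. For nonempty $A$ define

$$a_A=2\int_0^\infty\operatorname{Prob}(A\text{ is a piece at }t)\,dt.$$

The point $u$ lies in the band exactly when $\varphi(u)/2\le t<\varphi(u)$. Hence $\varphi=\sum_Aa_A1_A$.

The set of $t$ for which $u$ is in the band and $v$ is not has length at most $\delta(u,v)$. For $\varphi(u)>0$ it follows that

$$\sum_{A:\,u\in A,\ v\notin A}a_A\le2\delta(u,v)+2\int_{\varphi(u)/2}^{\varphi(u)}\frac{48\sigma\delta(u,v)}{t}\,dt\le69\,\sigma\,\delta(u,v).$$

For $\varphi(u)=0$ the sum is zero. By (2.9),

$$G_O(\varphi)\le\sum_Aa_A\,\omega(A)\le2\sum_Aa_A\operatorname{out}(A)\le138\,\sigma\,\delta\cdot g.$$

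The last assertion follows from lemma 1. ■

Lemmas 1 and 2 and theorem 4 give

$$V(\mathrm{CPLP})\le277\,\sigma\,V(D_{\infty,1}).\tag{2.10}$$

This uses one copy for every subset of $P$. To reduce their number we use the following theorem of [de Carli Silva, Harvey and Sato (2016)]. If $Q_e$ are finitely many positive semidefinite matrices of order $q$ and $a\ge0$, there is $a'\ge0$ with $O(q)$ nonzero entries such that

$$\sum_ea_eQ_e\preceq\sum_ea'_eQ_e\preceq2\sum_ea_eQ_e.$$

The idea of sparsifying sums of cut metrics by such matrices is due to [Newman and Rabinovich (2013)].

**THEOREM 5:** *There is an absolute constant $C$ such that, if $\sigma$ is a separation constant of $(P,\delta)$, then*

$$V(\mathrm{CPLP})\le C\sigma\Big(1+\frac{n}{mk}\Big)V(D_{m,k}).$$

*Proof.* — Index the inequalities (2.7) by $e$ and write them as $\operatorname{out}(A_e)+h_ey\ge r_e$, with $h_e\ge0$ and $r_e>0$. Minimize $82fy+138\sigma\,\delta\cdot g$ over $g,y\ge0$ subject to these inequalities. This linear program is feasible because (CPLP) is, and by theorem 4 its value is at least $Z$. Duality gives $a\ge0$ with

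$$\sum_ea_er_e\ge Z,\qquad\sum_ea_eh_e\le82f,\qquad\sum_{e:\,u\in A_e,\ v\notin A_e}a_e\le138\,\sigma\,\delta(u,v).$$

Let $Q_e$ be the block diagonal matrix of order $2n+1$ with blocks $1_{A_e}1_{A_e}^{\mathsf T}$, $\operatorname{Diag}(h_e)$ and $r_e$. The cited theorem gives $a'\ge0$ with at most $C_0n$ nonzero entries, where $C_0$ is absolute. Compare the diagonal entries of the last two blocks, and evaluate the first block at the vector $1_{\{u\}}-1_{\{v\}}$. We obtain

$$\sum_ea'_er_e\ge Z,\qquad\sum_ea'_eh_e\le164f,\qquad\sum_{e:\,A_e\text{ separates }u,v}a'_e\le552\,\sigma\,\delta(u,v).$$

Keep the $mk$ nonzero terms with the largest $a'_er_e$, or all of them if there are fewer. Distribute the regional surrogates of their sets $A_e$ among $m$ knapsack copies. By lemma 2, any $(x,y)$ in the intersection of the convex hulls satisfies the retained inequalities. Adding these with weights $a'_e$ gives

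$$\min\Big\{1,\frac{mk}{C_0n}\Big\}Z\le164fy+552\,\sigma\,\delta\cdot g\le1104\,\sigma\,(cx+fy).$$

Lemma 1 completes the proof. ■

In a general metric, (2.10) gives a ratio of $O(\log 2n)$. To improve on it we must use the fact that the $k$ surrogates of a copy hold *simultaneously*. We shall approximate the metric by a tree, and entrust $k$ nodes of the tree to one copy.

A *hierarchy* is a rooted tree whose nodes are subsets of $P$, such that the root is $P$, the children of a node partition it, and the leaves are singletons. Different nodes may be equal as sets. For a node $C$ other than the root, let $w_C$ be the diameter of its parent. Given a set of marked nodes, not including the root, define

$$\delta'(u,v)=\sum\{w_C:\ C\text{ is unmarked and contains exactly one of }u,v\}.$$

This is a tree distance, in which the edges above marked nodes have length zero.

The random ordering in the next proof is that of [Calinescu, Karloff and Rabani (2005)] and [Fakcharoenphol, Rao and Talwar (2004)]. Exempting a small part of the tree is reminiscent of the $j$-trees of [Madry (2010)].

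**LEMMA 6:** *Suppose that distinct plants are at positive distance, and let $1\le k\le n$. There is a random hierarchy with at most $k$ marked nodes such that*

$$\mathrm E\,\delta'(u,v)\le\alpha\,\delta(u,v)\quad\text{for all }u,v,\qquad\text{where }\alpha=O(\log(2n/k)).$$

*Proof.* — *Nets.* Let $t=\min\{n,\lceil10n/k\rceil\}$. For each plant take the smallest ball about it containing at least $t$ plants. Scan these balls by nondecreasing radius, selecting each one that is disjoint from those already selected. Let $N$ be the set of their centres and put $h(v)=\delta(v,N)$. Then $|N|\le n/t$, so $10(|N|-1)\le k$. The ball about $v$ meets a selected ball of no greater radius, and therefore

$$|B(v,\rho)|<t\quad\text{whenever }\rho<h(v)/2.\tag{2.11}$$

Choose $\xi$ uniformly in $[0,1)$ and, independently, a uniformly random order of $P$. For each integer $\ell$ put $\Delta_\ell=2^{\ell+\xi}$. For any interval $I\subseteq(0,\infty)$ of length $|I|$,

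$$\mathrm E\sum_{\ell:\,\Delta_\ell\in I}\Delta_\ell=|I|/\ln2.\tag{2.12}$$

Put $N_\ell=N$ for all sufficiently small $\ell$. In general let $N_\ell$ be a maximal subset of $N_{\ell-1}$ whose pairwise distances exceed $\Delta_\ell$. Map each point of $N_{\ell-1}$ to a nearest point of $N_\ell$. By composition, each point of $N$ has an *image* in $N_\ell$, at distance at most $2\Delta_\ell$.

*The hierarchy.* Call $v$ *inner* at level $\ell$ if $h(v)\le4\Delta_\ell$, and *outer* otherwise. If $v$ is outer, let $\pi_\ell(v)$ be the first point of $B(v,\Delta_\ell)$ in the random order. This point is not in $N$.

Each $v$ has an *anchor* in $N$. A point of $N$ is its own anchor. For $v\notin N$, let $\ell$ be the first level at which $v$ is inner, and take the point of $N$ nearest to $\pi_{\ell-1}(v)$, breaking ties by a fixed rule. Its distance from $v$ is at most $2\Delta_{\ell-1}+h(v)\le5\Delta_\ell$. At each level $\ell$ where $v$ is inner, let $\pi_\ell(v)$ be the image of its anchor in $N_\ell$. In all cases $\delta(v,\pi_\ell(v))\le7\Delta_\ell$.

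The nodes at level $\ell$ are the classes of plants having the same $\pi_{\ell'}$ for every $\ell'\ge\ell$. They are singletons at low levels, and there is a single node at high levels, so we retain a finite range of levels. A node $C$ at level $\ell$ has $w_C\le28\Delta_\ell$. Its plants are all inner or all outer, and an inner node is determined by $\ell$ and $\pi_\ell$.

*The marks.* Call a point of $N_\ell$ *crowded* if another point of $N_\ell$ lies within $15\Delta_\ell$ of it. Mark each inner node whose $\pi_\ell$ is crowded.

Distances in $N_{\ell+5}$ exceed $32\Delta_\ell$. Hence each crowded point that survives in $N_{\ell+5}$ has a neighbour within $15\Delta_\ell$ that does not survive, and distinct survivors have distinct such neighbours. There are thus at most $2(|N_\ell|-|N_{\ell+5}|)$ crowded points at level $\ell$. Summing over $\ell$ gives at most $10(|N|-1)\le k$ marks.

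*The distances.* Fix $u\ne v$. Call a level $\ell$ *critical* if $\Delta_\ell\ge\delta(u,v)$ and one of the following holds:

(a) exactly one of $u,v$ is inner;

(b) both are outer and $\pi_\ell(u)\ne\pi_\ell(v)$.

Suppose that $\Delta_\ell\ge\delta(u,v)$ and that an unmarked node of level $\ell$ separates $u$ and $v$. They cannot both be inner, for then $\pi_\ell(u)$ and $\pi_\ell(v)$ would be distinct and within $15\Delta_\ell$ of each other, and both nodes would be marked. It follows that some level $\ell'\ge\ell$ is critical. Otherwise $u$ and $v$ would have the same $\pi_{\ell'}$ while outer, would become inner at the same level, and would have the same anchor, so they would share a node at level $\ell$.

Each level contributes at most $56\Delta_\ell$ to $\delta'(u,v)$. Summing geometric series,

$$\delta'(u,v)\le112\,\delta(u,v)+112\sum_{\ell\text{ critical}}\Delta_\ell.$$

In case (a), $4\Delta_\ell$ lies between $h(u)$ and $h(v)$. By (2.12), these levels contribute at most $\delta(u,v)/(4\ln2)$ to the expectation of the sum.

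For case (b), list the plants as $z_1,z_2,\dots$ by nondecreasing distance from $\{u,v\}$. Let $z_j$ be the first point of $B(u,\Delta_\ell)\cup B(v,\Delta_\ell)$ in the random order. It belongs to only one of the two balls, so $\Delta_\ell$ lies between $\delta(z_j,u)$ and $\delta(z_j,v)$. This is a fixed interval of length at most $\delta(u,v)$. The points $z_1,\dots,z_j$ all lie in $B(u,2\Delta_\ell)$, and $2\Delta_\ell<h(u)/2$, so $j<t$ by (2.11). Finally, $z_j$ precedes $z_1,\dots,z_{j-1}$ in the random order, an event of probability $1/j$ independent of $\xi$. By (2.12), these levels contribute at most $\sum_{j<t}\delta(u,v)/(j\ln2)$.

Thus $\alpha=O(1+\log t)=O(\log(2n/k))$. ■

**THEOREM 7:** *There is an absolute constant $C$ such that, in every metric and for $1\le k\le n$,*

$$V(\mathrm{CPLP})\le C\log(2n/k)\,V(D_{\infty,k}).$$

*Proof.* — Use all knapsack copies having at most $k$ regional surrogates; there are finitely many. Let $(x,y)$ be an optimal point of the resulting intersection. By lemma 1, it suffices to prove

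$$Z\le83fy+(1+277\alpha)\,\delta\cdot g.\tag{2.13}$$

In proving this we may assume that distinct plants are at positive distance: add $\varepsilon$ to these distances, keeping $b$ and $g$ fixed, and let $\varepsilon\to0$.

By lemma 6, there is a marked hierarchy with $\delta'\cdot g\le\alpha\,\delta\cdot g$. The inequalities (2.7) do not involve distances, so theorem 4 applies to the tree distance $\delta'$, with $\sigma=2$. It gives a set $O_1$ with $f(O_1)\le82fy$ and $G_{O_1}(\psi)\le276\,\delta'\cdot g$ for every potential $\psi$ of $\delta'$.

Now consider the copy containing the regional surrogates of the marked nodes. Its convex hull contains $(x,y)$. It therefore has a solution $(x^0,y^0)$, with associated flow $g^0$, such that

$$fy^0+(\delta+\delta')\cdot g^0\le fy+(\delta+\delta')\cdot g.\tag{2.14}$$

Let $O_2=\{i:y^0_i=1\}$ and $O=O_1\cup O_2$.

Let $\varphi$ be a potential of $\delta$. Give the root the coefficient $\min_P\varphi$, and every other node $C$ the coefficient

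$$a_C=\min_C\varphi-\min_{\operatorname{parent}(C)}\varphi\in[0,w_C].$$

Then $\varphi=\sum_Ca_C1_C$. Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ collects the unmarked nodes and $\varphi_2$ the marked ones. Both functions are nonnegative, and $\varphi_1$ is a potential of $\delta'$. Hence

$$|\varphi_2(u)-\varphi_2(v)|\le\delta(u,v)+\delta'(u,v).$$

The surrogates of the marked nodes give $\sum_ub_u\varphi_2(u)=\sum_{u,v}g^0_{uv}\varphi_2(u)$. The capacity constraints give $\sum_{i\in O_2}s_i\varphi_2(i)\ge\sum_{u,v}g^0_{uv}\varphi_2(v)$. Therefore

$$G_O(\varphi)\le G_{O_1}(\varphi_1)+G_{O_2}(\varphi_2)\le276\,\delta'\cdot g+(\delta+\delta')\cdot g^0.$$

By lemma 1, $T(O)$ obeys the same bound. Adding $f(O)\le82fy+fy^0$ and using (2.14) yields (2.13). ■

## 3. WORST-CASE PROBLEMS

The problems of this section show that theorem 5 in the plane, and theorem 7 in general, are best possible up to constants. They have equal capacities and only two values of the fixed cost. The lower bounds allow both kinds of copy and arbitrary surrogates.

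### 3.1. Sites with one unit of excess demand

Let $W$ be a metric space of $\nu$ sites. At each site $v$, place a customer with demand $M+1$ and two plants of capacity $M$: a free plant $v^0$, and a plant $v^1$ with fixed cost $F$. Thus $n=2\nu$.

In a feasible solution, the set $O$ of sites whose costly plant is open is nonempty. A unit supplied to customer $v$ from site $u$ costs at least $\delta(v,O)-\delta(u,O)$. Summing over all shipments, we obtain

$$V(\mathrm{CPLP})\ge\min_{O\ne\emptyset}\Big\{F|O|+\sum_{v\in W}\delta(v,O)\Big\}.\tag{3.1}$$

Fix $0<\theta\le1$ and symmetric numbers $\gamma_{vu}\ge0$ for $u\ne v$. Put $\gamma_v=\sum_u\gamma_{vu}$ and choose

$$M\ge(\nu+1+\max_v\gamma_v)/\theta.$$

We describe assignments by the quantities $d_jx_{ij}$. In the assignment $\bar x$, customer $v$ receives

- $\gamma_{vu}$ units from each $u^0$ with $u\ne v$;
- $\nu+1$ units from $v^1$;
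- $M-\nu-\gamma_v$ units from $v^0$.

Every demand is met, and every free plant ships $M-\nu$ units.

Each surrogate defines a vector in $\mathbb R^W$: its multipliers on the customers for a knapsack copy, and its multipliers on the free plants for a location copy. A *plan* for a copy is a pair $(q,z)$, with $0\le q_{vu}\le\gamma_{vu}$, $z\in\mathbb R^W_+$ and $z(W)=\nu$, such that the vector

$$e_v=1+\sum_uq_{uv}-\sum_uq_{vu}$$

is nonnegative and $z-e$ is orthogonal to all the vectors of the copy. The two original subproblems are covered by treating them as copies with no vectors.

**LEMMA 8:** *Let $(q,z)$ be a random plan for a copy, taking finitely many values. Suppose that, for every $v$,*

$$\bar y_{v^0}=1,\qquad\min\{1,\ \theta+\operatorname{Prob}(z_v>0)\}\le\bar y_{v^1}\le1.$$

*Then $(\bar x,\bar y)$ lies in the convex hull of the copy.*

*Proof.* — We first turn a plan into a solution of the copy. Open all free plants, and open $v^1$ when $z_v>0$. Give customer $v$ the amount $q_{vu}$ from $u^0$ and $z_v$ from $v^1$. The amount from $v^0$ depends on the kind of copy.

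- For a knapsack copy it is $M-\sum_uq_{uv}$. Every free plant then ships $M$, and customer $v$ receives $M+1+z_v-e_v$.
- For a location copy it is $M+1-z_v-\sum_uq_{vu}$. Every demand is then met, and $v^0$ ships $M+e_v-z_v$.

In both cases the costly plants respect their capacities, and the surrogates hold by orthogonality. Constraint (2.5) holds because some costly plant is open and $M\ge\nu$.

Let $x^1$ be the mean of these assignments, and define $x^2$ by

$$\bar x=(1-\theta)x^1+\theta x^2.$$

We check that $x^2$, with all plants open, is a solution of the copy.

Shipments to $v$ from $u^0$ with $u\ne v$, and from $v^1$, are at least as large in $\bar x$ as in $x^1$. In $x^2$ they are therefore nonnegative, and at most $(\nu+1+\gamma_v)/\theta\le M$. In particular the costly plants respect their capacities.

The shipment from $v^0$ to $v$ lies in $[M-\nu-\gamma_v,\ M+1]$ in $x^1$, and equals the left endpoint in $\bar x$. In $x^2$ it therefore lies between $M+1-(\nu+1+\gamma_v)/\theta\ge0$ and $M+1$. So (2.2) holds.

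Each free plant ships at least $M-\nu$ in $x^1$ and exactly $M-\nu$ in $\bar x$. It thus ships no more in $x^2$ than in $x^1$. This gives (2.3) for a knapsack copy, and the surrogate inequalities for a location copy. Finally, the equations of the copy hold for $\bar x$ and $x^1$, hence for $x^2$.

Mixing the solutions with weights $1-\theta$ and $\theta$ gives a point $(\bar x,y)$ of the convex hull with $y\le\bar y$. Opening further plants preserves every constraint of a copy, so $(\bar x,\bar y)$ belongs to the convex hull too. ■

### 3.2. Plants on a line

When the number of copies is limited, a single basic solution satisfies all their surrogates at once.

**THEOREM 9:** *For every $\nu$ there is a problem with $n=2\nu$ plants on a line such that, for all $m$ and $k$,*

$$V(\mathrm{CPLP})\ge\frac{n}{2mk+4}\,V(D_{m,k}).$$

*Proof.* — Place the sites at $1,\dots,\nu$ and take $F=1$, $\gamma=0$ and $\theta=1/\nu$. By (3.1), $V(\mathrm{CPLP})\ge\nu$.

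Given $m$ copies, consider the vectors $z\ge0$ with $z(W)=\nu$ for which $z-1_W$ is orthogonal to the vectors of all the copies. They form a polytope containing $1_W$, defined by at most $mk+1$ equations. A vertex $z$ has at most $mk+1$ positive entries, and $(0,z)$ is a plan for every copy.

Take $\bar y_{v^1}=1$ on the support of $z$ and $\bar y_{v^1}=\theta$ elsewhere. By lemma 8, $(\bar x,\bar y)$ lies in all the convex hulls. Its shipping cost is zero and its fixed cost is at most $mk+2$. ■

### 3.3. Plants on an expander

With unlimited copies, we need one point that belongs to the convex hull of every $k$-copy. Expansion provides it, by letting us move the excess demand away from any half of the sites at small cost.

There is a constant $\eta>0$ such that, for every even $\nu\ge4$, some 3-regular graph on $\nu$ vertices has at least $\eta|B|$ edges leaving each vertex set $B$ with $|B|\le\nu/2$ [Bollobás (1988)].

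**THEOREM 10:** *Let $\nu$ be even and suppose that $\beta=\nu/(k+1)\ge36$. There is a metric problem with $n=2\nu$ plants such that*

$$V(D_{\infty,k})\le\Big(4+\frac3\eta\Big)\nu,\qquad V(\mathrm{CPLP})\ge\frac\nu2\log_2\frac{\sqrt\beta}{6}.$$

*Proof.* — Let $W$ be the vertex set of such a graph, with shortest-path distances. Put $\gamma_{vu}=1/\eta$ on its edges and $\gamma_{vu}=0$ elsewhere. Take $F=\beta$ and $\theta=2/\beta$.

Fix any $k$-copy and a set $B\subseteq W$ with $|B|\le\nu/2$. The edges leaving any $B'\subseteq B$ have total $\gamma$-capacity at least $|B'|$. By the max-flow min-cut theorem, a flow $q\le\gamma$ sends one unit from each vertex of $B$ to $W\setminus B$. We may stop its paths at their first vertex outside $B$. Then $e\ge0$, $e$ vanishes on $B$, and $e(W)=\nu$.

Consider the vectors $z\ge0$ that vanish on $B$, satisfy $z(W)=\nu$, and make $z-e$ orthogonal to the vectors of the copy. They form a polytope containing $e$. A vertex gives a plan whose $z$ has at most $k+1$ positive entries, all outside $B$.

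Start with $B=\emptyset$, construct such a plan, add the support of $z$ to $B$, and repeat until $|B|>\nu/2$. This produces more than $\beta/2$ plans whose vectors $z$ have disjoint supports. A uniform choice among them has $\operatorname{Prob}(z_v>0)\le2/\beta$ for every $v$.

By lemma 8, the point $(\bar x,\bar y)$ with $\bar y_{v^1}=4/\beta$ lies in the convex hull of the copy. This point does not depend on the copy. Its fixed cost is $4\nu$ and its shipping cost is $3\nu/\eta$, which proves the first inequality.

For the second, use (3.1) and put $R=\log_2(\sqrt\beta/6)\ge0$. If $|O|\ge\nu/\sqrt\beta$, then $F|O|\ge\nu\sqrt\beta\ge\nu R/2$. Otherwise at most $3\cdot2^R|O|\le\nu/2$ sites lie within distance $R$ of $O$, so $\sum_v\delta(v,O)\ge\nu R/2$. ■

### 3.4. Comparison of the bounds

We now collect the results. Suprema are over feasible problems with at most $n$ plants and positive optimal value.

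**THEOREM 11:** *The following hold, with absolute implied constants.*

(i) *For distances in the Euclidean plane, or shortest-path distances in a planar graph, and all $m,k\ge1$,*

$$\sup\frac{V(\mathrm{CPLP})}{V(D_{m,k})}=\Theta\Big(1+\frac n{mk}\Big).$$

(ii) *For arbitrary metrics and $1\le k\le n$,*

$$\sup\frac{V(\mathrm{CPLP})}{V(D_{\infty,k})}=\Theta\Big(\log\frac{2n}k\Big).$$

*Proof.* — The upper bounds are theorems 5 and 7. For a problem with fewer than $k$ plants, apply theorem 7 with $k$ reduced to the number of plants. The lower bounds are theorems 9 and 10, with the largest admissible $\nu\le n/2$. When $n/(mk)$, respectively $n/k$, is bounded, it suffices that the ratio is always at least 1. ■

These results can also be read as statements about cutting planes. By theorem 4 and lemma 1, adding the inequalities (2.7) to the continuous relaxation of (CPLP) gives an integrality gap of at most 554 in the Euclidean plane, and $O(\log 2n)$ in general.

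Conversely, any linear consequence of the continuous relaxation is implied by (2.2), (2.3), (2.5), the bounds on $y$, and one surrogate of (2.1). Theorem 10 therefore applies to all cuts obtained by imposing integrality on $k$ such consequences, taken together with (2.2), (2.3) and the bounds.

These include the cuts derived from any valid disjunction on $y$ with $k$ polyhedral terms. Indeed, by Farkas' lemma, the validity of the cut on each term needs only one linear consequence of the relaxation. In particular, one round of all split cuts, together with all facets of the two original subproblems, leaves a worst-case gap of $\Omega(\log n)$.

## 4. CONCLUSION

For metric capacitated plant location, the value of surrogate constraints in Lagrangean decomposition depends on the geometry. In the plane, $O(n)$ copies, each aggregating the demands of one region, bring the bound within a constant factor of the optimum, and in the worst case $\Omega(n)$ surrogates are needed in total. In general metrics, a constant factor requires $\Omega(n)$ surrogates inside a single subproblem, however many copies there are.

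One case is settled only up to a logarithmic factor. For general metrics, finite $m$ and $k\le n$, our theorems place the worst-case ratio between $\Omega\big(n/(mk)+\log(2n/k)\big)$ and $O\big((1+n/(mk))\log 2n\big)$. We have also made no attempt to reduce the constants. Practical rules for choosing the regions remain to be studied.
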